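# The VC Dimension of Decision Trees and Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees and their ensembles are among the most widely used classifiers, yet for real-valued features their VC dimension has been known only up to a logarithmic factor. In this work we determine when this factor is present. For axis-parallel trees with $N$ splits in $\mathbb R^d$ it is absent: for every tree shape, the VC dimension is of order $N\log(2d)$, and it equals $(1+o(1))N\log_2 d$ as $d\to\infty$, uniformly in $N$. For oblique trees it is of order $N$ in the plane. In every dimension $d\ge3$ it depends on the shape and is of order $d\sum_v\log L_v$, where $L_v$ is the number of leaves below the node $v$. Finally, sums of $M$ axis-parallel trees have VC dimension of order $MN\log(dM)$ whenever $d,N\ge2$. All bounds are tight up to absolute constants.

## 1 Introduction

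The VC dimension determines how many samples are needed to learn a class of classifiers. For decision trees on binary features it can be bounded by counting the trees, which gives $O(N\log(2d))$ for $N$ splits and $d$ features, cf. Mansour (1997). Simon (1991) computed it for trees of bounded rank, and Yıldız (2015) gave recursive lower bounds.

For real-valued features every split also has a threshold, and on $n$ samples this threshold has up to $n$ essentially different values. Leboeuf et al. (2020) found the exact VC dimension of a single split and proved the upper bound $O(N\log(Nd))$ for trees. For sums of $M$ trees, counting thresholds gives $O(MN\log(MNd))$, and for oblique trees, whose splits are arbitrary halfspaces, the standard count gives $O(dN\log N)$. To our knowledge these are the best known general upper bounds. We refer to Xu et al. (2026) for a recent statistical analysis of empirically optimal trees.

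It is natural to ask whether the factor $\log N$ belongs to the trees or only to the proofs. The corresponding question for unions of $N$ sets goes back to Blumer et al. (1989). Eisenstat and Angluin (2007) showed that the logarithm is needed for some classes. For unions of halfspaces it is absent if $d\le3$ (Dobkin and Gunopulos, 1995) and present if $d\ge4$ (Csikós et al., 2019). The latter result settles oblique trees in dimension $d\ge4$ when the tree may be a single long path. It leaves open axis-parallel trees, the dimensions two and three, and trees of prescribed shape or depth.

In this work we answer the question in all of these cases. The logarithm can be removed for axis-parallel trees in every dimension and for oblique trees in the plane. For oblique trees it appears already in dimension three, one dimension earlier than for unions, and we determine its size for every shape. For axis-parallel ensembles the size of the trees contributes no logarithm, whereas their number does, even for trees with two splits on two features.

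Section 2 introduces the classes. Section 3 contains the results and the ideas behind them, and Section 4 illustrates one construction on a small grid. The proofs are given in Supplement A and the auxiliary results in Supplement B.

## 2 Trees, shapes and ensembles

A *shape* $T$ is a finite rooted tree in which every inner node has a left and a right child. We write $N\ge1$ for the number of inner nodes, so that there are $N+1$ leaves. For a node $v$, let $L_v$ be the number of leaves in its subtree. We define
$$\Lambda(T):=\sum_{v\text{ inner}}\log_2L_v\ \ge\ N .$$
A complete binary tree has $\Lambda(T)\le2N$. A *list*, that is, a shape in which every left child is a leaf, has $\Lambda(T)=\log_2((N+1)!)$.

Let $\mathcal S$ be a class of sets, called *splits*. A *tree* of shape $T$ assigns a split $S_v\in\mathcal S$ to every inner node and a value to every leaf. An input $x$ starts at the root, moves from $v$ to the left child if $x\in S_v$ and to the right child otherwise, and receives the value of the leaf it reaches. We consider two classes of splits:

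- the class $\mathcal H_d$ of all open or closed halfspaces of $\mathbb R^d$, together with $\emptyset$ and $\mathbb R^d$;
- the subclass $\mathcal A_d$ of those splits that depend on at most one coordinate.

Throughout, $\mathbb T$ is an arbitrary non-empty family of shapes with $N$ inner nodes. It may consist of one shape, of all shapes, or of all shapes of bounded depth. We put $\Lambda(\mathbb T):=\max_{T\in\mathbb T}\Lambda(T)$ and denote by $\mathcal F(\mathcal S,\mathbb T)$ the class of trees with shape in $\mathbb T$, splits in $\mathcal S$ and leaf values $\pm1$.

The class $\mathcal E(\mathcal S,M,N)$ of *ensembles* consists of the classifiers
$$\operatorname{sign}(g_1+\dots+g_M),$$
where each $g_i$ is a tree with $N$ splits from $\mathcal S$ and real leaf values, and $\operatorname{sign}0:=1$. Since trivial splits and zero values are allowed, this includes ensembles of fewer or smaller trees.

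Finally, $\mathrm{VC}(\mathcal F)$ is the largest size of a set on which $\mathcal F$ realizes all labelings. We write $a\asymp b$ if $ca\le b\le Ca$. Here and below, $c,C>0$ are absolute constants whose values may change from line to line.

## 3 VC dimension and learning rates for trees and ensembles

We begin with axis-parallel trees. Let $\beta_d$ be the largest integer $b$ with $\binom b{\lfloor b/2\rfloor}\le d$. Then $\beta_d\ge\lfloor\log_2(2d)\rfloor$, and Stirling's formula gives $\beta_d=\log_2d+\frac12\log_2\log_2(2d)+O(1)$.

**Theorem 3.1.** *For all $d,N\ge1$ and every $\mathbb T$ we have*
$$N\beta_d\ \le\ \mathrm{VC}\bigl(\mathcal F(\mathcal A_d,\mathbb T)\bigr)\ \le\ N\bigl(\log_2d+\log_2\log_2(2d)+13\bigr).$$

Hence each split contributes about $\log_2d$, regardless of the size and the shape of the tree. The idea of the upper bound is to describe a threshold by the number of samples that it sends to the smaller subtree. A sample can enter only few such subtrees, and their sizes decrease geometrically. As a result, the thresholds cost $\log_2(n/N)+O(1)$ bits each on average, instead of $\log_2n$.

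For oblique trees the answer depends on both the dimension and the shape.

**Theorem 3.2.** *For all $N\ge1$ and every $\mathbb T$ the following statements hold.*

1. *If $\mathcal S$ is any class of splits with VC dimension at most $D$, where $D\ge1$, then $\mathrm{VC}(\mathcal F(\mathcal S,\mathbb T))\le17D\,\Lambda(\mathbb T)$.*
2. *If $d\le2$, then $dN\le\mathrm{VC}(\mathcal F(\mathcal H_d,\mathbb T))\le CN$.*
3. *If $d\ge3$, then*
$$\frac d{210}\,\Lambda(\mathbb T)\ \le\ \mathrm{VC}\bigl(\mathcal F(\mathcal H_d,\mathbb T)\bigr)\ \le\ 17(d+1)\,\Lambda(\mathbb T).$$

The third statement shows that the general bound in the first one has the correct order for every single shape.

For the second statement we cut the plane into $O(N)$ cells, each containing samples from at most two leaves. Within a cell, a single line separates the two leaves, and its description length depends only on the local sample size. For the third statement we construct lists in $\mathbb R^3$ that shatter of the order of $N\log N$ points, and we run one such list along each heavy path of the tree.

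In practice one usually restricts both the number of leaves and the depth. The next result shows that the relevant quantity is the amount by which the depth exceeds its minimum.

**Corollary 3.3.** *Let $d\ge3$, let $h$ be an integer with $\log_2(N+1)\le h\le N$, and let $\mathbb T$ consist of all shapes with $N$ inner nodes and depth at most $h$. Then*
$$\mathrm{VC}\bigl(\mathcal F(\mathcal H_d,\mathbb T)\bigr)\asymp dN\log\bigl(2+h-\log_2(N+1)\bigr).$$

We now turn to ensembles.

**Theorem 3.4.** *For all $M\ge1$ we have*
$$\mathrm{VC}\bigl(\mathcal E(\mathcal A_d,M,N)\bigr)\asymp\begin{cases}MN\log(2d)&\text{if }d=1\text{ or }N=1,\\ MN\log(dM)&\text{if }d\ge2\text{ and }N\ge2,\end{cases}$$
*and*
$$\mathrm{VC}\bigl(\mathcal E(\mathcal H_d,M,N)\bigr)\asymp\begin{cases}MN\log(2M)&\text{if }d=2\text{ and }N\ge2,\\ dMN\log(2MN)&\text{if }d\ge3.\end{cases}$$

The main step is the lower bound of order $M\log M$ for axis-parallel splits with $d=N=2$. The indicator of a quadrant is a tree with two splits, so the counting function of a planar point set is a sum of such trees. We use a family of $2^{cM\log M}$ very evenly distributed point sets. Their counting functions are close to each other in $L_4$, but separated at the same scale in $L_2$. This forces the level sets of their differences to have large VC dimension. All quadrants carry the weight $\pm1$, so the effect is not caused by large weights.

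These results determine the learning rates. For a class of VC dimension $V$, the minimax expected excess classification risk over the best classifier in the class is of order $\min\{1,\sqrt{V/n}\}$, and empirical risk minimization attains it, see Anthony and Bartlett (1999, Chapters 4 and 5). For $d,N\ge2$, the rates for one axis-parallel tree with $MN$ splits and for a sum of $M$ such trees with $N$ splits each are therefore
$$\sqrt{\frac{MN\log d}{n}}\qquad\text{and}\qquad\sqrt{\frac{MN\log(dM)}{n}},$$
respectively, as long as these quantities are at most one.

## 4 Toy Example

We illustrate why lists gain a logarithm in dimension three. Consider the $4\times4$ grid and the following rectangles, written as columns times rows:
$$Q_1=\{1\}\times\{1,2\},\quad Q_2=\{3\}\times\{1,2\},\quad Q_3=\{1,2\}\times\{1\},\quad Q_4=\{1,2\}\times\{3\}.$$
They are the lower left quarters of the left, right, bottom and top halves of the grid, and they play the role of samples. Suppose that their labels are $+,+,-,+$. We mark the grid as follows, with row 1 at the bottom:
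$$\begin{matrix}-&\cdot&\cdot&+\\ \cdot&+&-&\cdot\\ +&\cdot&\cdot&-\\ \cdot&-&+&\cdot\end{matrix}$$
Every $Q_i$ contains exactly one mark, and this mark is its label.

Now read the marks from bottom to top as a list of tests. The rectangle $I\times J$ passes the test of the mark $(x,t)$ if
$$\min I\le x,\qquad-\max I\le-x,\qquad\min J\le t .$$
The fourth inequality $t\le\max J$ is unnecessary, because the rectangle has left the list before any higher row is read. The remaining three inequalities can be expressed by one halfspace in $\mathbb R^3$. On a $K\times K$ grid, the same construction labels $\frac12K\log_2K$ rectangles arbitrarily with $2K$ tests.

## 5 Conclusion

The logarithm in the usual capacity bounds is unnecessary for axis-parallel trees and for oblique trees in the plane. It is necessary for sufficiently unbalanced oblique trees from dimension three on, and for the number of trees in an ensemble from dimension two on. We have not determined the coefficient of $\log_2\log_2d$ in Theorem 3.1, which lies between $1/2$ and $1$. Splits that use two out of $d\ge3$ coordinates are also not settled by our results.

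## A Proofs

We first recall the facts that we use. For the first two see Anthony and Bartlett (1999, Chapter 3).

**(F1)** A class of VC dimension at most $D\ge1$ has at most
$$\Phi_D(r):=\sum_{i\le D}\binom ri\le\min\Bigl\{(1+r)^D,\ \bigl(e(1+r/D)\bigr)^D\Bigr\}$$
traces on a set of $r\ge0$ points.

**(F2)** The class $\mathcal H_d$ has VC dimension $d+1$. The signs of the functions in a $D$-dimensional vector space have VC dimension at most $D$.

**(F3)** (Haussler, 1995) Let $\mathcal C$ be a class of measurable sets of VC dimension $V$, let $\mu$ be a probability measure, and let $\varepsilon\in(0,1]$. Then there is a family of at most $e(V+1)(2e/\varepsilon)^V$ sets such that every $A\in\mathcal C$ satisfies $\mu(A\triangle B)\le\varepsilon$ for some $B$ in the family.

**(F4)** (Ajtai et al., 1982) There is an absolute constant $\kappa\ge1$ such that any $r$ points in general position in the plane carry at most $\kappa^r$ crossing-free straight-line graphs.

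We also use that there are at most $4^N$ shapes with $N$ inner nodes, each with $2^{N+1}\le4^N$ labelings of its leaves. Moreover, for $u\ge1$ and $A\ge2$,
$$2^u\le Au^{30}\quad\Longrightarrow\quad u\le C\log A.\tag{1}$$

The classes $\mathcal A_d$ and $\mathcal H_d$ are closed under complements, so we may exchange the children of any node. For these classes we always assume that the left child of $v$ has at most as many leaves as the right child. We denote its number of leaves by $\ell_v$, so that $\ell_v\le L_v/2$.

We number the inner nodes $1,\dots,N$ in *in-order*: every node comes after its left subtree and before its right subtree. We number the leaves $0,\dots,N$ from left to right. Then leaf $i-1$ is the rightmost leaf of the left subtree of node $i$, and leaf $i$ is the leftmost leaf of its right subtree.

### Proof of Theorem 3.1

Suppose that $n\ge N$ points are shattered, and put $u:=n/N$. Lemma B.1 gives $2^n\le4^N(131du)^N$, that is, $2^u\le524du$. Let $w:=\log_2(2d)\ge1$ and $u_0:=\log_2d+\log_2w+13$. Then $u_0\le13w$, and hence
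$$2^{u_0}=8192\,dw>524\,du_0 .$$
Since $2^u/u$ is increasing for $u\ge2$, we conclude that $u<u_0$.

For the lower bound let $b:=\beta_d$. By the theorems of Sperner and Dilworth, the subsets of $\{1,\dots,b\}$ can be covered by $\binom b{\lfloor b/2\rfloor}\le d$ chains. Hence there are permutations $\pi_1,\dots,\pi_d$ such that every subset $Y$ equals $\{r:\pi_j(r)\le|Y|\}$ for some $j$. Such a covering also underlies the result for a single split in Leboeuf et al. (2020).

For $i=1,\dots,N$, let $X_i$ consist of the $b$ points
$$\bigl(ib+\pi_1(r),\dots,ib+\pi_d(r)\bigr),\qquad r=1,\dots,b .$$
For the index $j$ belonging to $Y$, the split $\{x_j\le ib+|Y|\}$ contains all earlier blocks, no point of a later block, and exactly the points of $X_i$ with $r\in Y$. Lemma B.3 shows that these $Nb$ points are shattered by every shape. ∎

### Proof of Theorem 3.2

*Step 1: the general upper bound.* Fix a shape $T$ and $n$ points. A routing of the points is obtained by choosing, from the root downwards, a trace of $\mathcal S$ on the $n_v$ points that arrive at $v$. If each choice is made uniformly at random, a given routing has probability at least $\prod_v\Phi_D(n_v)^{-1}$. Hence the number of routings is at most the largest value of $\prod_v\Phi_D(n_v)$.

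Along a path from the root, the numbers $L_v$ of the inner nodes are distinct integers that are at least $2$. Thus $\sum_vn_v/L_v^2\le n$, and the inequality of arithmetic and geometric means yields
$$\prod_v\Bigl(1+\frac{n_v}D\Bigr)\le\prod_vL_v^2\Bigl(1+\frac{n_v}{DL_v^2}\Bigr)\le4^{\Lambda(T)}\Bigl(1+\frac n{DN}\Bigr)^N .$$
If the points are shattered, (F1) therefore gives
$$2^n\le16^N e^{DN}4^{D\Lambda(\mathbb T)}\Bigl(1+\frac n{DN}\Bigr)^{DN}.$$
We take logarithms and use $\log_2(1+u)\le1+u/2$. This gives
$$n\le8N+5DN+4D\Lambda(\mathbb T)\le17D\Lambda(\mathbb T).$$
The first statement follows, and by (F2) so does the upper bound in the third.

*Step 2: the linear bounds.* Let $X_i$ consist of $d$ affinely independent points in the hyperplane $\{x_1=i\}$. For $Y\subset X_i$ choose an affine function $a$ that is negative on $Y$ and positive on $X_i\setminus Y$. For small $\varepsilon>0$, the halfspace $\{x_1-i+\varepsilon a(x)\le0\}$ is as required in Lemma B.3. Hence, for all $d\ge1$,
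$$\mathrm{VC}\bigl(\mathcal F(\mathcal H_d,\mathbb T)\bigr)\ge dN.\tag{2}$$

The leaves of an oblique tree are disjoint convex sets. By Lemma B.2 with $L=2N$, oblique trees with $N$ splits induce at most
$$\bigl(C(1+n/N)\bigr)^{28N}\tag{3}$$
partitions of $n$ points in the plane. If $n=uN\ge N$ points are shattered, we obtain $2^u\le Cu^{28}$, so $u\le C$ by (1). Since the line embeds in the plane, this proves the second statement.

*Step 3: lists in dimension $d\ge3$.* The use of dyadic rectangles and the following passage from orthants to halfspaces are borrowed from Pach and Tardos (2013) and Csikós et al. (2019). For $z,a\in\mathbb Z^d$ we have $z\le a$ coordinatewise if and only if
$$\sum_{i=1}^d(d+1)^{z_i-a_i}\le d .$$
This is a linear inequality in the point $((d+1)^{z_1},\dots,(d+1)^{z_d})$. Hence it suffices to shatter integer points with splits of the form $\{z\le a\}$. We call $a$ the *corner* of the split.

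Let $g:=\lfloor(d-1)/2\rfloor\ge d/4$. We use one *time* coordinate and $g$ pairs of *space* coordinates. A remaining coordinate, if there is one, is set to zero.

Let $m\ge1$ and $K=2^m$, and recall $\mathcal R_m$ and $P_\xi$ from Lemma B.4. Number the rows and columns $1,\dots,K$, and identify a dyadic interval with the set of numbers it covers. For $j\le g$ and $R\in\mathcal R_m$ with lower left quarter $I\times J$, define the point $z(j,R)$ as follows:

- its time is $2\min J-1$;
- its $j$-th pair is $(\min I,-\max I)$;
- all its other pairs are $(-K,-K)$.

Suppose that $z(j,R)$ is to receive the label $\xi^j_R$. We define $2K$ tests. For $t=1,\dots,K$, test $2t-1$ has output $+1$. Its corner has time $2t-1$ and $j$-th pair $(x_j,-x_j)$, where $x_j$ is the column of the point of $P_{\xi^j}$ in row $t$. Test $2t$ has output $-1$ and time $2t$, and its pairs are defined in the same way from $P_{-\xi^j}$.

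The point $z(j,R)$ passes a test of row $t$ if and only if $t\ge\min J$ and the column $x_j$ of this test lies in $I$. By Lemma B.4, exactly one of $P_{\xi^j}$ and $P_{-\xi^j}$ has a point in $I\times J$. That point is unique, and it belongs to $P_{\xi^j}$ if and only if $\xi^j_R=1$. All other tests passed by $z(j,R)$ have $t>\max J$. Hence the first test that it passes has output $\xi^j_R$.

We have thus labeled $gm2^{m-1}$ points arbitrarily with $2^{m+1}$ tests. Note that every point passes some test, that test $i$ has time $i$, and that all space coordinates lie in $[-K,K]$.

*Step 4: arbitrary shapes.* Fix $T\in\mathbb T$ with $\Lambda(T)=\Lambda(\mathbb T)$, and let $\tau(v)$ be the in-order number of $v$. Partition the inner nodes into maximal paths of right edges. These are the heavy paths of Sleator and Tarjan (1983). For such a path $p$, let $k_p$ be its number of nodes, and let $\lambda_p$ be the number of left edges between the root and $p$.

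Consider a path $p=(v_1,\dots,v_{k_p})$, listed from top to bottom, with $k_p\ge4$. Take the points and tests of Step 3 for $m_p:=\lfloor\log_2k_p\rfloor-1$, and place test $i$ at $v_i$. In all these points and corners, replace time $i$ by $\tau(v_i)$ and subtract $3N\lambda_p$ from the space coordinates. Since $\tau(v_i)$ increases with $i$, no comparison between them changes. Give leaf $\tau(v_i)-1$ the output of test $i$. Different nodes use different leaves.

Every remaining inner node $v$, on a path $p$ of any length, receives the corner with time $\tau(v)$ and all space coordinates equal to $-3N\lambda_p$. The remaining leaves are labeled arbitrarily.

All space coordinates belonging to a path $p$ now lie within distance $N$ of $-3N\lambda_p$. Let $z$ be a point belonging to $p$, and let $w$ be a node on a path $p'$.

- If $\lambda_{p'}<\lambda_p$, then $z$ satisfies all space inequalities at $w$, so only its time matters.
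- If $\lambda_{p'}>\lambda_p$, then $z$ violates the space inequalities at $w$ and moves right.

The first case applies to every strict ancestor $w$ of $v_1$. The time of $z$ is $\tau(v)$ for a node $v$ on $p$, so $z$ moves left at $w$ exactly if $v$ lies in the left subtree of $w$. Thus $z$ reaches $v_1$. It then follows $p$ to the first node $v_i$ whose test it passes, and moves left. From there on the second case applies, so it ends in leaf $\tau(v_i)-1$. By Step 3 it receives the prescribed label.

Hence the points of all paths are shattered simultaneously. Put $\Gamma:=\sum_{k_p\ge4}k_p\log_2k_p$. Since $2^{m_p-1}\ge k_p/8$ and $3m_p\ge\log_2k_p$, we obtain
$$\mathrm{VC}\bigl(\mathcal F(\mathcal H_d,\mathbb T)\bigr)\ge d\,\Gamma/96.\tag{4}$$

*Step 5: comparison of $\Gamma$ and $\Lambda$.* Let $L_p$ be the number of leaves below the top node of $p$. From $\log_2x\le2\sqrt x$ we get
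$$\sum_{v\in p}\log_2L_v\le2k_p\log_2k_p+k_p\log_2\frac{L_p}{k_p^2}\le2k_p\log_2k_p+2\sqrt{L_p}.$$
A top node is either the root or a left child. Hence, if one top node lies below another, it has at most half as many leaves. The top nodes with $2^j\le L_p<2^{j+1}$ therefore have disjoint subtrees, and there are at most $2N\cdot2^{-j}$ of them. It follows that
$$\sum_p\sqrt{L_p}\le2N\sum_{j\ge1}2^{(1-j)/2}\le7N .$$
The paths with $k_p\le3$ contribute at most $4N$ to $\sum_p2k_p\log_2k_p$. Thus $\Lambda(T)\le2\Gamma+18N$. Together with (2) and (4), this gives $d\Lambda(T)\le210\,\mathrm{VC}(\mathcal F(\mathcal H_d,\mathbb T))$. ∎

### Proof of Corollary 3.3

Put $L:=N+1$ and $s:=h-\log_2L$. By Theorem 3.2 it suffices to show $\Lambda(\mathbb T)\asymp N\log(2+s)$.

Let $T\in\mathbb T$, and let $H$ be the binary entropy function. The sum $\sum_vL_v$ over the inner nodes is the total depth of the leaves, so it is at most $Lh$. Telescoping gives $\sum_vL_vH(\ell_v/L_v)=L\log_2L$. Therefore
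$$\sum_vL_v\bigl(1-H(\ell_v/L_v)\bigr)\le Ls .$$
Since $H(1/4)\le5/6$, the sum of $L_v$ over the nodes with $\ell_v<L_v/4$ is at most $6Ls\le12Ns$. Hence $\sum_vL_v/\ell_v\le N(4+12s)$. By Jensen's inequality and (6) below,
$$\Lambda(T)=\sum_v\log_2\ell_v+\sum_v\log_2(L_v/\ell_v)\le N+N\log_2(4+12s).$$

For $s\le2$ the lower bound follows from $\Lambda(T)\ge N$. Otherwise put $k:=\lfloor s\rfloor$ and $j:=\lfloor\log_2(L/(k+1))\rfloor\ge0$. Replace every leaf of a complete tree of depth $j$ by a list with $k$ inner nodes. The result has depth at most $h$ and between $L/2$ and $L$ leaves. As $L\le2^h$, we can split leaves of depth less than $h$ until there are exactly $L$ leaves, and this does not decrease $\Lambda$. Thus
$$\Lambda(\mathbb T)\ge2^j\log_2((k+1)!)\ge\tfrac L4\log_2(k+1).\qquad∎$$

### Proof of Theorem 3.4

*Upper bounds.* Fix $n$ shattered points, and suppose that trees with $N$ splits induce at most $\Pi$ partitions of them. Once the $M$ partitions are fixed, the sum of the trees ranges over a vector space of dimension at most $2MN$. By (F1) and (F2),
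$$2^n\le\Pi^M\Bigl(e\Bigl(1+\frac n{2MN}\Bigr)\Bigr)^{2MN}.\tag{5}$$
In each of the following cases we may assume $u\ge1$ and conclude with (1).

- For $\mathcal A_d$ put $u:=n/(MN)$. Lemma B.1 and (5) give $2^u\le CdMu^3$.
- For $\mathcal A_d$ and $N=1$ there are at most $dn$ partitions, and only the set of partitions used matters. We may therefore replace $\Pi^M$ by $\Phi_M(dn)$, which gives $2^u\le Cdu^3$ for $u:=n/M$.
- For $\mathcal H_2$ put $u:=n/(MN)$. Then (3) and (5) give $2^u\le CM^{28}u^{30}$.
- For $\mathcal H_d$ with $d\ge3$ put $D:=d+1$ and $u:=n/(DMN)$. We have $\Pi\le4^N\Phi_D(n)^N$. Using $1+Du\le(1+u)^D$ in (5), we get $2^u\le CMNu^3$.

For $d=1$, an ensemble changes its value at most $MN$ times along the ordered sample, so $n\le MN+1$.

*Lower bounds.* Every list with $MN$ tests and leaf values $\pm1$ belongs to $\mathcal E(\mathcal S,M,N)$. To see this, cut the list into $M$ consecutive groups of $N$ tests. Let $g_i$ return $3^{-i}$ times the output of the first test passed in group $i$. If none is passed, let it return $0$ for $i<M$, and $3^{-M}$ times the value of the last leaf for $i=M$. The first non-zero term then determines the sign of the sum.

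Theorems 3.1 and 3.2, applied to this list, give the lower bounds $cMN\log(2d)$ for $\mathcal A_d$ and $cdMN\log(2MN)$ for $\mathcal H_d$ with $d\ge3$.

It remains to prove $\mathrm{VC}(\mathcal E(\mathcal A_2,M,N))\ge cMN\log M$ for $N\ge2$ and $M\ge4$. Let $r:=\lfloor(N+1)/3\rfloor\ge N/4$, and place $r$ translates of the shattered set from Lemma B.5 in disjoint vertical slabs. Each tree uses $r-1$ splits to identify the slab and two further splits within each slab, that is, $3r-1\le N$ splits in total. The slabs can be labeled independently, which proves the claim. ∎

## B Appendix

**Lemma B.1.** *Axis-parallel trees with $N$ splits induce at most $(131\,dn/N)^N$ partitions of any $n\ge N$ points in $\mathbb R^d$.*

*Proof.* We first show that every shape with $L=N+1$ leaves satisfies
$$\prod_v\ell_v\le2^{L-1}/L\le2^N.\tag{6}$$
This is clear for a single leaf. If the subtrees of the root have $\ell$ and $L-\ell\ge L/2$ leaves, induction bounds the product by
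$$\ell\cdot\frac{2^{\ell-1}}\ell\cdot\frac{2^{L-\ell-1}}{L-\ell}\le\frac{2^{L-1}}L .$$

Now fix a shape, and let $a_v$ be the number of points that move left at $v$. For a fixed coordinate and orientation the splits are nested. Hence the coordinates, the orientations and the numbers $a_v$ determine the routing from the root downwards.

From one left turn of a point to its next, $\ell_v$ decreases by a factor of at least two. The sum of $1/\ell_v$ over the left turns of a point is therefore at most $2$, and so
$$\sum_va_v/\ell_v\le2n .$$
For every $t>0$, the number of non-negative integer vectors with this property is at most
$$e^{2nt}\prod_v\sum_{a\ge0}e^{-ta/\ell_v}\le e^{2nt}\prod_v(1+\ell_v/t).$$
For $t=N/(2n)$, the right-hand side is at most $(3en/N)^N\prod_v\ell_v\le(6en/N)^N$. There are $(2d)^N$ choices of coordinates and orientations and at most $4^N$ shapes. Since $48e\le131$, the assertion follows. ∎

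**Lemma B.2.** *A set $X$ of $n$ points in the plane has at most $(C(1+n/L))^{14L}$ partitions into at most $L$ classes with pairwise disjoint convex hulls.*

*Proof.* Disjointness of the hulls persists under small perturbations, and there are finitely many partitions. We may therefore assume that $X$ is in general position and has distinct first coordinates.

Given a partition, let $E$ be the set of the leftmost and rightmost points of its classes. In each class with at least two points, join these two points by a segment, which we call its *chord*. The chords form a crossing-free graph on $E$ whose components correspond to the classes. By (F4), there are at most $\Phi_{2L}(n)\kappa^{2L}$ possibilities for $E$ and this graph. Fix one of them.

The *type* of a point $z\in X\setminus E$ is the pair consisting of the first chord vertically above $z$ and the first chord vertically below $z$, where either may be absent. At most $3L+1\le4L$ types occur. Indeed, sweep a vertical line from left to right. Initially there is one type, each left endpoint of a chord creates at most two new types, and each right endpoint creates at most one.

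The vertical line through $z$ meets the chord of the class of $z$. The segment from $z$ to this chord lies in the hull of the class, so it meets no other chord. Hence $z$ belongs to the class of one of the chords in its type.

Two disjoint hulls are strictly separated by a line. By (F1) and (F2), the $n_i$ points of type $i$ can therefore be assigned to their classes in at most $(1+n_i)^3$ ways. Finally, $\sum_in_i\le n$ implies
$$\prod_i(1+n_i)^3\le\bigl(1+n/(4L)\bigr)^{12L}.$$
Multiplying this by $\Phi_{2L}(n)\kappa^{2L}$ gives the assertion. ∎

**Lemma B.3.** *Let $X$ be the disjoint union of finite sets $X_1,\dots,X_N$. Assume that for every $i$ and every $Y\subset X_i$ there is an $S\in\mathcal S$ with $S\cap X=X_1\cup\dots\cup X_{i-1}\cup Y$. Then $\mathcal F(\mathcal S,\{T\})$ shatters $X$ for every shape $T$ with $N$ inner nodes.*

*Proof.* Give leaf $i$ the value $(-1)^i$. At node $i$, use the split belonging to the set $Y$ of those points of $X_i$ that have label $(-1)^{i-1}$. A point of $X_i$ moves left at every node $j>i$ and right at every node $j<i$. Hence it reaches node $i$, and it ends in leaf $i-1$ if it lies in $Y$ and in leaf $i$ otherwise. ∎

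The next lemma describes the dyadic nets of discrepancy theory. Their parametrization by independent signs is known, see for example Ahmed and Wonka (2021). We include the construction because it is used again in Lemma B.5.

Let $m\ge1$ and $K:=2^m$, and divide $[0,1)^2$ into a $K\times K$ grid. Let $\mathcal R_m$ be the set of dyadic rectangles of area $2/K$. Their heights are $2^{-b}$ for $b=0,\dots,m-1$, so $|\mathcal R_m|=mK/2$. Halving both sides divides a rectangle into four *quarters*. We say that $\xi\in\{\pm1\}^{\mathcal R_m}$ *selects* the lower left and upper right quarters of $R$ if $\xi_R=1$, and the other two if $\xi_R=-1$.

**Lemma B.4.** *For every $\xi$ there is a set $P_\xi$ of centers of grid cells, one in each row and one in each column, such that every selected quarter contains exactly one point of $P_\xi$ and every other quarter contains none.*

*Proof.* Identify a column with a dyadic interval $A$ of length $1/K$, and let $I_b(A)$ be the dyadic interval of length $2^b/K$ containing it. Put $J_0(A):=[0,1)$. For $b<m$, let $J_{b+1}(A)$ be the half of $J_b(A)$ for which $I_b(A)\times J_{b+1}(A)$ is a selected quarter of
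$$I_{b+1}(A)\times J_b(A)\in\mathcal R_m .$$
Let $P_\xi$ consist of the centers of the cells $A\times J_m(A)$.

We claim that $A\mapsto I_b(A)\times J_b(A)$ is a bijection onto the dyadic rectangles of width $2^b/K$ and height $2^{-b}$. This is clear for $b=0$. Assume it for $b$, and let $R=I\times J\in\mathcal R_m$ have height $2^{-b}$. Exactly one column is mapped to the left half of $R$ and exactly one to the right half. These two columns receive opposite halves of $J$, so at step $b+1$ they are mapped to the lower and upper halves of $R$. This proves the claim.

The points of these two columns are the only points of $P_\xi$ in $R$, and they lie in its two selected quarters. For $b=m$, the claim says that every row contains exactly one point. ∎

The last proof uses the orthogonal function method of Roth (1954). Related entropy bounds for distribution functions were obtained by Blei et al. (2007).

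**Lemma B.5.** *For $M\ge4$ we have $V:=\mathrm{VC}(\mathcal E(\mathcal A_2,M,2))\ge cM\log M$.*

*Proof.* Let $m:=\lfloor\log_2M\rfloor-1$, so that $2K\le M<4K$, and let $W:=|\mathcal R_m|=mK/2$. Define
$$F_\xi(z):=\bigl|\{p\in P_\xi:p\le z\}\bigr| .$$
This is a sum of $K$ indicators of quadrants, each of which is a tree with two splits. All norms below refer to the Lebesgue measure $\mu$ on the unit square.

*Step 1: the functions are close in $L_4$.* Let $\xi$ be uniformly distributed. For almost every $z=(x,y)$, rounding both coordinates to the nearest multiple of $1/K$ changes no value $F_\xi(z)$. We therefore assume that $x$ and $y$ are such multiples. In the notation of Lemma B.4, put
$$Z_b:=\sum_{A\subset[0,x)}\frac{|J_b(A)\cap[0,y)|}{|J_b(A)|},\qquad b=0,\dots,m,$$
where the sum runs over columns. Then $Z_0$ is deterministic and $Z_m=F_\xi(z)$. Given the signs used in the earlier steps, $J_{b+1}(A)$ is a uniformly chosen half of $J_b(A)$. Hence $(Z_b)$ is a martingale.

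To bound $Z_{b+1}-Z_b$, pair the columns according to their rectangle $R=I\times J\in\mathcal R_m$ of height $2^{-b}$. The two columns of a pair receive opposite halves of $J$. The pair therefore contributes zero if both or neither of them lie in $[0,x)$. It also contributes zero if $y$ is not in the interior of $J$.

Thus only a rectangle with $z$ in its interior can contribute. There is at most one such rectangle, and its contribution is at most $1/2$ in absolute value. Azuma's inequality gives
$$\mathbb P\bigl(|Z_m-Z_0|\ge t\bigr)\le2e^{-2t^2/m},\qquad\text{hence}\qquad\mathbb E(Z_m-Z_0)^4\le m^2 .$$
By Fubini's theorem and Markov's inequality, at least half of all $\xi$ satisfy $\|F_\xi-\mathbb EF_\xi\|_4^4\le2m^2$.

By Hoeffding's inequality, a Hamming ball of radius $W/4$ contains at most a fraction $e^{-W/8}$ of all sign vectors. A greedy choice among the vectors just found yields a set $\Xi$ with
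$$|\Xi|\ge\tfrac12e^{W/8}$$
whose elements differ pairwise in at least $W/4$ positions. Fix $\xi^0\in\Xi$ and put $f_\xi:=(F_\xi-F_{\xi^0})/\sqrt m$. Then
$$\|f_\xi\|_4\le3\qquad\text{for all }\xi\in\Xi.\tag{7}$$

*Step 2: the functions are separated in $L_2$.* For a dyadic interval $I$, let $h_I$ be $-1$ on its left half, $1$ on its right half, and $0$ elsewhere. The functions $h_Q(x,y):=h_I(x)h_J(y)$ for distinct dyadic rectangles $Q=I\times J$ are orthogonal, with $\|h_Q\|_2^2=|Q|$. Direct integration shows
$$\int\mathbf 1_{\{z\ge p\}}h_Q(z)\,dz=\mathbf 1_Q(p)\operatorname{dist}(p_1,\partial I)\operatorname{dist}(p_2,\partial J).\tag{8}$$

Let $\eta:=1/64$. Call a quarter $Q=I\times J$ selected by $\xi$ *bad* if its point $p\in P_\xi$ satisfies $\operatorname{dist}(p_1,\partial I)<\eta|I|$ or $\operatorname{dist}(p_2,\partial J)<\eta|J|$.

Among the relative positions $(i+\frac12)2^{-r}$, $0\le i<2^r$, at most a fraction $4\eta$ lies at distance less than $\eta$ from $\{0,1\}$. Since $P_\xi$ has one point in each row and each column, there are at most $8\eta K$ bad quarters of each of the $m$ possible heights. Hence there are at most $mK/8$ bad quarters in total.

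Now let $\xi\ne\xi'$ be in $\Xi$. At least $W/2=mK/4$ distinct quarters are selected by $\xi$ but not by $\xi'$, and at least $mK/8$ of them are not bad. Each such quarter $Q$ has area $1/(2K)$, and (8) gives $\langle F_\xi-F_{\xi'},h_Q\rangle\ge\eta^2|Q|$. By Bessel's inequality,
$$\|F_\xi-F_{\xi'}\|_2^2\ge\frac{mK}8\cdot\frac{\eta^4}{2K}=2^{-28}m,$$
that is,
$$\|f_\xi-f_{\xi'}\|_2\ge\gamma:=2^{-14}.\tag{9}$$

*Step 3: passing to level sets.* By (7), (9) and the Paley–Zygmund inequality,
$$\mu\bigl(|f_\xi-f_{\xi'}|\ge\gamma/2\bigr)\ge\frac9{16}\Bigl(\frac\gamma6\Bigr)^4=:2\alpha .$$
Choose $B$ with $2(3/B)^4=\alpha$. By (7) and Markov's inequality, there is a set of measure at least $\alpha$ on which $f_\xi$ and $f_{\xi'}$ both lie in $[-B,B]$ and differ by at least $\gamma/2$.

Let $t_1,\dots,t_q$ be the multiples of $\gamma/2$ in $[-B,B]$. Every point of this set lies in $\{f_\xi\ge t_i\}\triangle\{f_{\xi'}\ge t_i\}$ for some $i$. Hence one of these symmetric differences has measure at least $\alpha/q$. Note that $\alpha$ and $q$ are absolute constants.

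Each set $\{f_\xi\ge t_i\}$ is the positive region of a classifier in $\mathcal E(\mathcal A_2,M,2)$, since $2K\le M$ and the constant can be absorbed in the leaf values of one tree. Apply (F3) to these regions with $\varepsilon:=\alpha/(3q)$, and map every $\xi\in\Xi$ to a tuple of approximations of its $q$ level sets. Since $2\varepsilon<\alpha/q$, this map is injective. Therefore
$$\tfrac12e^{W/8}\le\Bigl(e(V+1)(2e/\varepsilon)^V\Bigr)^q .$$
Taking logarithms and using $V\ge1$ gives $V\ge cW$. As $W=mK/2\asymp M\log M$, the assertion follows. ∎
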